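\documentclass[11pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\rm TV}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The potential correspondence at finite matrix size:\\
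bounded relative entropy and convolution formulas\\ for smooth uniformly convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The potential correspondence pairs the Gibbs distribution of a potential $V$ with the maximizer $\mu_V$ of the free entropy. These are the cases $N=1$ and $N=\infty$ of the one-matrix model $\rho_V^N\propto e^{-N\Tr V(X)}\rmd X$. We prove that every unitarily invariant law $e^{-N\calV(X)}\rmd X$ on $N\times N$ Hermitian matrices with $0<c\le\nabla^2\calV\le C$ is within bounded relative entropy of a one-matrix model. The bound holds in both directions and depends only on $C/c$. Consequently, each matrix of a uniformly convex polynomial multi-matrix model is contiguous to a one-matrix model with an $N$-dependent potential. For uniformly convex potentials with bounded derivatives of all orders $\ge2$, we show that every identity $\mu_U\boxplus\mu_V=\mu_W$ lifts to matrices: $\rho_U^N*\rho_V^N$ stays within bounded relative entropy of $\rho_W^N$, and the likelihood ratio converges to that of two explicit Gaussian measures. For the generalized Meixner-type free gamma distributions whose potentials have positive second derivative on the support, these Gaussian measures have independent coordinates with variances $1+q^k$ and $1$, for an explicit $q\in(0,1)$.
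\end{abstract}

\section{Introduction}

Classical and free probability can be matched in several ways. The Bercovici--Pata bijection \cite{BP99} turns classical convolution into free convolution by construction. The {\it potential correspondence}, noticed by Hasebe and Szpojankowski \cite{HS19} and named by Sakuma and Ueda \cite{SU25}, comes from a variational principle. It pairs the Gibbs distribution $\rho_V\propto e^{-V(x)}\rmd x$ with the maximizer $\mu_V$ of
$$
\Sigma_V(\mu)=\iint\log|x-y|\,\mu(\rmd x)\mu(\rmd y)-\int V\,\rmd\mu .
$$
It sends normal laws to semicircle laws and gamma laws of shape at least one to Marchenko--Pastur laws, although its definition makes no reference to convolution.

The generalized Meixner-type free gamma distributions $\mu_{t,\theta,\lambda}$ of \cite{SU25} show that the relation with convolution is delicate. Their multiplicative factorization has an exact classical counterpart. The additive formula
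\begin{equation}\label{eq:semigroup}
\mu_{s,\theta,\lambda}\boxplus\mu_{t,\theta,\lambda}=\mu_{s+t,\theta,\lambda}
\end{equation}
has none, because the corresponding Gibbs distributions have power tails whose exponent depends on the time parameter. We ask what remains of a free convolution formula on the Gibbs side. For convex potentials the answer appears when scalars are replaced by matrices: the formula holds up to an amount of relative entropy that does not grow with the dimension.

The following notation is used throughout.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item ({\it Matrices}) $\HH_N$ is the space of $N\times N$ Hermitian matrices with $\langle A,B\rangle=\Tr AB$, and $\R^N$ is identified with the diagonal matrices. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for norms of linear and multilinear maps. A matrix $X$ has eigenvalue vector $\xi=(\xi_1\le\dots\le\xi_N)$ and empirical eigenvalue distribution $L_X$.
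\item ({\it Gibbs measures}) For $\calV:\HH_N\to\R$, $P_\calV$ is the probability measure proportional to $e^{-N\calV(X)}\rmd X$. The {\it one-matrix model} of $V:\R\to\R$ is $\rho_V^N:=P_{\Tr V}$.
\item ({\it Potentials}) For $0<c\le C$, $\calK_N(c,C)$ is the set of $C^2$ functions on $\HH_N$ that are invariant under unitary conjugation and satisfy $c\le\nabla^2\calV\le C$. A function $V\in C^\infty(\R)$ is {\it admissible} if $\inf V''>0$ and $V^{(k)}$ is bounded for each $k\ge2$.
\item ({\it Closeness}) Equivalent probability measures $P,Q$ are {\it $(K,\eta)$-close}, where $K,\eta>0$, if
$$
\int\Big(\frac{\rmd P}{\rmd Q}\Big)^{1+\eta}\rmd Q\le K\quad\text{and}\quad\int\Big(\frac{\rmd Q}{\rmd P}\Big)^{1+\eta}\rmd P\le K.
$$
\end{itemize}
Write $H$ for relative entropy and $\dTV$ for total variation distance. By the inequalities of Jensen and H\"older, closeness gives
\begin{equation}\label{eq:close}
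H(P|Q)\le\eta^{-1}\log K,\qquad P(E)^{1+\eta}\le K\,Q(E)^{\eta}\quad\text{for all events }E,
\end{equation}
and the same with $P,Q$ exchanged. Two sequences that are close with fixed constants are therefore {\it mutually contiguous}: they have the same sequences of events of vanishing probability.

One-matrix models interpolate the potential correspondence. Indeed $\rho_V^1=\rho_V$, while $L_X\to\mu_V$ under $\rho_V^N$ as $N\to\infty$. They form a very small subset of the invariant laws, whose potentials are arbitrary symmetric functions of $N$ eigenvalues. The relative entropy between two invariant laws is typically of order $N^2$. Our first result, proved in Sections \ref{sec:poincare} and \ref{sec:gibbs}, says that this small subset approximates all of $\calK_N(c,C)$ to order one.

\begin{thm}[{\bf Gibbs approximation}, see Theorem \ref{thm:gibbs}]\label{main1}
For every $N\ge1$ and $\calV\in\calK_N(c,C)$ there is a smooth $W:\R\to\R$ with $c/2\le W''\le2C$ such that $P_\calV$ and $\rho_W^N$ are $(K,\eta)$-close. The constants $K,\eta$ depend only on $C/c$.
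\end{thm}

By \eqref{eq:close}, any event that is polynomially or exponentially unlikely for one of the two laws is so for the other. By Talagrand's inequality \cite{BGL14}, the two matrices can also be coupled so that $\E|X-X'|^2=O(1/N)$, which is the order of the variance of a single entry. Theorem \ref{main1} applies to marginals of convex multi-matrix models, with no smallness assumption on the interaction (Corollary \ref{cor:multi}).

In Section \ref{sec:conv} we treat sums, where $W$ and the likelihood ratio can be identified. Let $\nu$ have support $[m_\nu-2r_\nu,m_\nu+2r_\nu]$ and Cauchy transform $G_\nu$. For small $w,w'$ define $\zeta_\nu(w)=1/w+O(1)$ and $\Delta_\nu$ by
\begin{equation}\label{eq:zeta}
G_\nu^{\langle-1\rangle}(w)=m_\nu+\zeta_\nu(w)+\frac{r_\nu^2}{\zeta_\nu(w)},\qquad
\Delta_\nu(w,w')=\frac{\zeta_\nu(w)-\zeta_\nu(w')}{1/w-1/w'}.
\end{equation}
For $\mu=\mu_U\boxplus\mu_V$, define a matrix $\Gamma=(\Gamma_{jk})_{j,k\ge1}$ by
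\begin{equation}\label{eq:Gamma}
\sum_{j,k\ge1}\frac{\Gamma_{jk}-\delta_{jk}}{\sqrt{jk}}\Big(\frac{r_\mu}{\zeta_\mu(w)}\Big)^{j}\Big(\frac{r_\mu}{\zeta_\mu(w')}\Big)^{k}
=\log\frac{\Delta_{\mu_U}\Delta_{\mu_V}}{\Delta_\mu}(w,w').
\end{equation}
Let $\calN_\Gamma$ be the centered Gaussian measure on $\R^\N$ with covariance $\Gamma$.

\begin{thm}[{\bf Convolution formula for one-matrix models}, see Proposition \ref{prop:W}, Theorems \ref{thm:bounded} and \ref{thm:limit}, and Corollary \ref{cor:positive}]\label{main2}
Let $U,V$ be admissible. There is an admissible $W$ with $\mu_U\boxplus\mu_V=\mu_W$. For every such $W$ the following hold.
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{0pt}
\item $\rho_U^N*\rho_V^N$ and $\rho_W^N$ are $(K,\eta)$-close, with $K,\eta$ independent of $N$.
\item $\calN_\Gamma$ and $\calN_I$ are equivalent. The law of $\rmd(\rho_U^N*\rho_V^N)/\rmd\rho_W^N$ under $\rho_W^N$ converges to the law of $\rmd\calN_\Gamma/\rmd\calN_I$ under $\calN_I$, and
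$$
\lim_{N\to\infty}H(\rho_U^N*\rho_V^N\,|\,\rho_W^N)=\tfrac12\Tr(\Gamma-I-\log\Gamma).
$$
\item This limit is positive if neither $\mu_U$ nor $\mu_V$ is an affine image of a semicircle or Marchenko--Pastur law.
\end{enumerate}
\end{thm}

Section \ref{sec:meixner} returns to \eqref{eq:semigroup}. Let $V_{t,\theta,\lambda}$ be the potential of $\mu_{t,\theta,\lambda}$ found in \cite{SU25}, and let $\rho^N_{t,\theta,\lambda}$ be its one-matrix model on positive matrices. This is an inverse Wishart law for $\lambda=1$ and a scaled matrix beta prime law for $\lambda>1$.

\begin{thm}[{\bf The free gamma semigroup at finite size}, see Theorem \ref{thm:meixner}]\label{main3}
Suppose that $V_{u,\theta,\lambda}''$ is positive at the right endpoint of the support of $\mu_{u,\theta,\lambda}$ for $u=s$ and $u=t$. This holds for all large $s,t$, and for $\lambda=1$ it means $s,t>(6+4\sqrt3)\theta$. Then $\rho^N_{s,\theta,\lambda}*\rho^N_{t,\theta,\lambda}$ and $\rho^N_{s+t,\theta,\lambda}$ are mutually contiguous, and their total variation distance tends to
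$$
\dTV\Big(\bigotimes_{k\ge1}\calN(0,1+q^k),\ \bigotimes_{k\ge1}\calN(0,1)\Big),\qquad q=\frac{\theta}{\theta+s+t}.
$$
\end{thm}

Earlier results on the laws of these matrices are of three kinds. At the leading order $N^2$ there are the asymptotics of spherical integrals by Guionnet and Zeitouni \cite{GZ02}, and Jekel's description of marginals of convex models \cite{Jek22}. For particular statistics of a sum, second order freeness gives the fluctuations of traces \cite{CMSS07}, and Che and Landon \cite{CL19} obtained the bulk statistics. Finally, for weak interactions, eigenvalue densities have been expanded beyond order one by Guionnet and Novak \cite{GN15} and by Figalli and Guionnet \cite{FG16}. The last paper is the closest to ours: it compares weakly coupled multi-matrix models with one-matrix models through approximate transport maps. Related comparisons and expansions appear in \cite{Shc14,BFG15,BGK15,JNP26}. To our knowledge, neither a dimension-free entropy bound under Hessian bounds alone nor Theorem \ref{main2} has appeared before. For the free gamma law itself, Lodhia \cite{Lod21} computed the limiting spectrum of harmonic means of Wishart matrices, and Bryc and Letac \cite{BrL13} looked for matrix models through regression identities.

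Our proofs use no expansion of a matrix integral. The ordinary Poincar\'e inequality would bound the variance of the log-likelihood ratio by $N\sum_i\Var\xi_i$, which diverges. Eigenvalue repulsion improves this inequality by a deterministic weight $\Lambda$ with $\Tr\Lambda^2=O(1)$, and we apply the improved inequality twice. The use of the Hessian of the logarithmic interaction comes from the work of Bourgade, Erd\H{o}s and Yau \cite{BEY14}. Iterated Poincar\'e inequalities are familiar from \cite{Cha09}, and the diffusion argument in Lemma \ref{lem:smooth} follows an idea used in \cite{Jek22}.

\section{Preliminaries}

From now on $\eps=1/40$. The letter $K$ denotes constants independent of $N$, which may change from line to line, and $a\asymp b$ means $b/K\le a\le Kb$. Scalar functions act on vectors coordinatewise. We write $f[x_0,\dots,x_k]$ for divided differences, $\|f\|_{C^k}=\sum_{j\le k}\sup|f^{(j)}|$, and $d_2$ for the quadratic Wasserstein distance.

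\subsection{Log-concave measures}\label{sec:lc}

Consider a probability density $e^{-\Psi}$ on a convex open set, with $\nabla^2\Psi\ge a>0$. The Brascamp--Lieb inequality \cite{BL76} states that
\begin{equation}\label{eq:BL}
\Var f\le\E\langle\nabla f,(\nabla^2\Psi)^{-1}\nabla f\rangle .
\end{equation}
A $1$-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-ar^2/2}$; see \cite{BGL14}. We call this {\it concentration}.

If $a\le\nabla^2\Psi\le b$ on a product of Euclidean spaces, then $y\mapsto-\log\int e^{-\Psi(x,y)}\rmd x$ satisfies the same bounds. The lower bound is in \cite{BL76}. The upper bound holds because the Hessian equals $\E[\nabla_y^2\Psi\,|\,y]-\Cov(\nabla_y\Psi\,|\,y)$.

We also use Caffarelli's contraction theorem \cite{Caf00,CP23}. If $\nabla^2\Psi_0\le b$ and $\nabla^2\Psi_1\ge a>0$ on a Euclidean space, then the Brenier map from $e^{-\Psi_0}$ to $e^{-\Psi_1}$ is $\sqrt{b/a}$-Lipschitz.

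\subsection{One-matrix models and equilibrium measures}\label{sec:onematrix}

Let $\calV\in\calK_N(c,C)$. Under $P_\calV$, the vector $\xi$ has density proportional to
\begin{equation}\label{eq:density}
e^{-N\calV(\xi)}\prod_{i<j}(\xi_j-\xi_i)^2
\end{equation}
on $\{\xi_1<\dots<\xi_N\}$. Integration by parts gives, for $\|h\|_{C^1}<\infty$,
\begin{equation}\label{eq:SD}
\E\langle\nabla\calV(\xi),h(\xi)\rangle=N\,\E\iint h[x,y]\,L_X(\rmd x)L_X(\rmd y).
\end{equation}
In an eigenbasis of $X$, the Daleckii--Krein formula reads
$$
D^k(\Tr V)(X)[A,\dots,A]=(k-1)!\sum_{i_1,\dots,i_k}V'[\xi_{i_1},\dots,\xi_{i_k}]A_{i_1i_2}\cdots A_{i_ki_1}.
$$
Hence $c\le V''\le C$ implies $\Tr V\in\calK_N(c,C)$. Since $\sum|A_{i_1i_2}|\cdots|A_{i_ki_1}|\le|A|^k$ for $k\ge2$, we also get
\begin{equation}\label{eq:DK}
\|D^k\Tr V\|\le K_k\sup|V^{(k)}|,\qquad k\ge2.
\end{equation}

Now let $V$ be admissible and $X\sim\rho_V^N$. Put $\hat\imath=\min(i,N+1-i)$ and
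$$
\calD_V(\nu,h)=\int V'h\,\rmd\nu-\iint h[x,y]\,\nu(\rmd x)\nu(\rmd y).
$$
We need the following known facts.
\begin{enumerate}[\rm (A)]
\setlength{\itemsep}{0pt}
\item The density of $\mu_V$ is a positive smooth function times $\sqrt{(x-\alpha^-)(\alpha^+-x)}$ on an interval $[\alpha^-,\alpha^+]$, and $\calD_V(\mu_V,\cdot)=0$; see \cite{BFG15}. Thus its $i/N$-quantiles $\gamma_i$ satisfy $\gamma_{i+1}-\gamma_i\asymp N^{-2/3}\hat\imath^{-1/3}$.
\item (\cite[Theorem 2.4]{BEY14}) For every $D$, with probability $1-O(N^{-D})$ we have $|\xi_i-\gamma_i|\le N^{-2/3+\eps}\hat\imath^{-1/3}$ for all $i$. With concentration this gives $\E|\xi-\gamma|^p\le K_pN^{-p/2+p\eps}$ and $\E\,d_2(L_X,\mu_V)^2\le KN^{-2+2\eps}$.
\item (\cite[Lemma 3.2]{BFG15}) If $\|f\|_{C^5}<\infty$, there is $h$ with $\|h\|_{C^3}\le K\|f\|_{C^5}$ such that the function $V'(x)h(x)-2\int h[x,y]\mu_V(\rmd y)-f(x)$ is constant.
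\item (\cite{Joh98,BLS18}) With $m=m_{\mu_V}$ and $r=r_{\mu_V}$, define polynomials by $\chi_k(m+2r\cos\vartheta)=2\cos k\vartheta$. Then
\begin{equation}\label{eq:Z}
Z_k^N:=k^{-1/2}\Big(\Tr\chi_k(X)-N\int\chi_k\,\rmd\mu_V\Big),\qquad k\ge1,
\end{equation}
converge jointly to independent standard normal variables. By concentration, their moments converge too.
\end{enumerate}
For $V=x^2/2$ the model is the GUE and $\mu_V$ is the semicircle law $\sigma$ on $[-2,2]$. Since $|\partial_x\partial_yh[x,y]|\le\sup|h'''|$, any two probability measures satisfy
\begin{equation}\label{eq:quad}
\Big|\iint h[x,y]\,\rmd(\nu-\nu')^{\otimes2}\Big|\le\|h\|_{C^3}\,d_2(\nu,\nu')^2.
\end{equation}

\begin{lem}\label{lem:one}
Let $V$ be admissible and $X\sim\rho_V^N$.
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{0pt}
\item $|\E\int f\,\rmd(L_X-\mu_V)|\le KN^{-3/2}\|f\|_{C^5}$.
\item Let $\nu$ be the image of $\sigma$ under an increasing bi-Lipschitz map. If $\calD_V(\nu,h)=0$ for all $h\in C_c^\infty(\R)$, then $\nu=\mu_V$.
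\end{enumerate}
\end{lem}

\begin{proof}
(1) For $h$ as in (C), expansion around $\mu_V$ gives
$$
\calD_V(L_X,h)=\int f\,\rmd(L_X-\mu_V)-\iint h[x,y]\,\rmd(L_X-\mu_V)^{\otimes2}.
$$
The left side has mean zero by \eqref{eq:SD}. Apply \eqref{eq:quad} and (B).

(2) By dominated convergence the hypothesis extends to Lipschitz $h$. By (A), the increasing map $x+h(x)$ carrying $\nu$ to $\mu_V$ is bi-Lipschitz. Let $\nu_s$ be the image of $\nu$ under $x+sh(x)$. The function $s\mapsto\Sigma_V(\nu_s)$ is concave on $[0,1]$, with derivative $-\calD_V(\nu,h)=0$ at $0$. So $\Sigma_V(\mu_V)\le\Sigma_V(\nu)$, and the maximizer is unique.
\end{proof}

\subsection{Sums of invariant matrices}

Three further results are used in Section \ref{sec:conv}.
\begin{enumerate}[\rm (A)]
\setcounter{enumi}{4}
\setlength{\itemsep}{0pt}
\item (\cite[Theorem 1.1]{Par22}) There is a polynomial $p$ such that, for $N\ge2$, deterministic $A,B\in\HH_N$ and a Haar unitary $u$,
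$$
\Big|\E\int f\,\rmd L_{A+uBu^*}-\int f\,\rmd(L_A\boxplus L_B)\Big|\le\frac{\log^2N}{N^2}\,p(\|A\|+\|B\|)\,\|f\|_{C^6}.
$$
\item (\cite{Bia98}) Let $a,b$ be free selfadjoint elements of a tracial $W^*$-probability space. There is an analytic $\omega:\C^+\to\C^+$ with $\Im\omega(z)\ge\Im z$ such that the conditional expectation of $(z-a-b)^{-1}$ given $a$ is $(\omega(z)-a)^{-1}$.
\item (\cite[Section 2.2]{CMSS07}) An ensemble has a {\it second order limit} if its mean normalized moments converge, the limits $\alpha_{jk}=\lim\Cov(\Tr X^j,\Tr X^k)$ exist, and all higher joint cumulants of these traces tend to zero. If $\nu$ is its limit law, set $z=G_\nu^{\langle-1\rangle}(w)$ and $z'=G_\nu^{\langle-1\rangle}(w')$, and form the formal power series
$$
\mathcal R(w,w')=\sum_{j,k\ge1}\frac{\alpha_{jk}}{jk}z^{-j}z'^{-k}+\log\frac{z-z'}{1/w-1/w'}.
$$
The sum of two independent invariant ensembles with second order limits has a second order limit, and $\mathcal R$ is additive.
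\end{enumerate}
In (G), the series $\mathcal R$ vanishes when $ww'=0$, and $\partial_w\partial_{w'}\mathcal R$ is the second order R-transform of \cite{CMSS07}.

\section{A weighted Poincar\'e inequality for eigenvalues}\label{sec:poincare}

In this section $\calV\in\calK_N(c,C)$, expectations refer to $P_\calV$, and constants depend only on $c$ and $C$.

\subsection{Comparison of gaps}

A map $F:\HH_N\to\HH_N$ is {\it equivariant} if $F(uXu^*)=uF(X)u^*$ for all unitaries $u$. Taking $u$ diagonal shows that $F$ maps $\R^N$ to itself. On $\R^N$ it commutes with permutations of coordinates.

\begin{lem}\label{lem:gaps}
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{0pt}
\item For $x\in\R^N$ and $x_i\ne x_j$, we have $c\le\dfrac{\partial_j\calV(x)-\partial_i\calV(x)}{x_j-x_i}\le C$.
\item There is a $c^{-1/2}$-Lipschitz map $T:\R^N\to\R^N$ which carries the law of the GUE eigenvalue vector to the law of $\xi$ and satisfies $C^{-1/2}\le\dfrac{T_j(x)-T_i(x)}{x_j-x_i}\le c^{-1/2}$.
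\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $F$ is equivariant and $a|X-X'|^2\le\langle F(X)-F(X'),X-X'\rangle\le b|X-X'|^2$. Take $X=x$, and let $X'$ be $x$ with its coordinates $i,j$ exchanged. This gives $a\le(F_j(x)-F_i(x))/(x_j-x_i)\le b$. The choice $F=\nabla\calV$ proves (1).

For (2), let $T$ be the Brenier map from the GUE to $P_\calV$ on $\HH_N$. It is equivariant by uniqueness. By Caffarelli's theorem it is $c^{-1/2}$-Lipschitz and its inverse is $C^{1/2}$-Lipschitz. As the gradient of a convex function, it therefore satisfies the hypothesis above with $a=C^{-1/2}$ and $b=c^{-1/2}$. In particular its restriction to $\R^N$ preserves the order of the coordinates.
\end{proof}

Let $\gamma$ be the vector of quantiles of $\sigma$ and put $y=T(\gamma)$. From (A) and (B) we obtain
\begin{equation}\label{eq:y}
y_{i+1}-y_i\asymp N^{-2/3}\hat\imath^{-1/3},\qquad\E|\xi-y|^p\le K_pN^{-p/2+p\eps}.
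\end{equation}

\subsection{Haar basis and variance bounds}

Start from the block $\{1,\dots,N\}$, of depth $0$. Split each block $B$ with at least two elements into two intervals $B^-,B^+$ whose sizes differ by at most one, and repeat. Let $\calB$ be the set of the $N-1$ blocks that are split. If $B\in\calB$ has depth $l=l(B)$, then $2^l<N$, and the blocks of depth $l$ partition $\{1,\dots,N\}$ into $2^l$ intervals of size $\asymp N2^{-l}$. Let $k(B)\ge1$ be the position of $B$ among them, counted from the nearer end.

The vectors $e_0=N^{-1/2}(1,\dots,1)$ and
$$
e_B=\sqrt{\frac{|B^-||B^+|}{|B|}}\Big(\frac{\mathbf 1_{B^+}}{|B^+|}-\frac{\mathbf 1_{B^-}}{|B^-|}\Big),\qquad B\in\calB,
$$
form an orthonormal basis of $\R^N$. Define
$$
w_B=k(B)^{-2/3}2^{-l(B)/4},\qquad\Lambda=e_0\otimes e_0+\sum_{B\in\calB}w_B\,e_B\otimes e_B,\qquad|v|_\Lambda^2=\langle v,\Lambda v\rangle .
$$
For $2^l\le N$, let $\Pi_l$ be the orthogonal projection onto the vectors that are constant on each block of depth $l$. Its range is spanned by $e_0$ and the $e_B$ with $l(B)<l$. Since $\sum k^{-4/3}<\infty$,
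\begin{equation}\label{eq:Lambda}
N^{-1}\le\Lambda\le1,\qquad\Tr\Lambda^2\le K,\qquad\|\Lambda(1-\Pi_l)\|\le2^{-l/4},\qquad\Tr\Lambda^2(1-\Pi_l)\le K2^{-l/2}.
\end{equation}

\begin{prop}[Weighted Poincar\'e inequality]\label{prop:poincare}
For $f\in C^1(\R^N)$ with gradient of polynomial growth,
$$
\Var f(\xi)\le\frac KN\,\E|\nabla f|_\Lambda^2+KN^{-5}\big(\E|\nabla f|^4\big)^{1/2}.
$$
\end{prop}

\begin{proof}
Let $\mathcal H$ be the Hessian of the negative logarithm of \eqref{eq:density}, and let $d_B$ be the diameter of $\{\xi_i:i\in B\}$. Each pair $i<j$ is separated by exactly one splitting. Also, by Jensen's inequality,
$$
\sum_{i\in B^-,\,j\in B^+}(v_i-v_j)^2\ge|B|\,\langle v,e_B\rangle^2 .
$$
Hence
\begin{equation}\label{eq:hess}
\langle v,\mathcal Hv\rangle\ge cN|v|^2+2\sum_{i<j}\frac{(v_i-v_j)^2}{(\xi_i-\xi_j)^2}\ge cN|v|^2+2\sum_{B\in\calB}\frac{|B|}{d_B^2}\langle v,e_B\rangle^2 .
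\end{equation}
Fix $B$ and write $k=k(B)$, $l=l(B)$. We have $\hat\imath\ge k$ on $B$, and $\sum_{i\in B}\hat\imath^{-1/3}\le K|B|^{2/3}k^{-1/3}$. Combine Lemma \ref{lem:gaps}(2) with (A) and (B) for the GUE. Outside an event of probability $KN^{-10}$, all blocks then satisfy
$$
d_B\le KN^{-2/3}k^{-1/3}\big(|B|^{2/3}+N^{1/24}\big)\le Kk^{-1/3}2^{-2l/3+l/24}.
$$
The last step uses $N^{1/24}\le K|B|^{2/3}2^{l/24}$. Thus $Nd_B^2/|B|\le Kw_B$, and \eqref{eq:hess} gives $\mathcal H^{-1}\le K\Lambda/N$. On the exceptional event we still have $\mathcal H^{-1}\le1/(cN)$. The claim follows from \eqref{eq:BL} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{prop}[Second order bound]\label{prop:second}
Let $g\in C^2(\R^N)$ with $\|\nabla^2g\|\le M$. Then
$$
\Var(Ng)\le K\Big\{N|\E\nabla g|_\Lambda^2+\E\Tr\big[(\Lambda\nabla^2g)^2\big]+\frac{M^2}{N}\Big\}\le K\big\{N|\E\nabla g|_\Lambda^2+M^2\big\}.
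$$
\end{prop}

\begin{proof}
Apply Proposition \ref{prop:poincare} to $Ng$. By \eqref{eq:y}, $(\E|\nabla g|^4)^{1/2}\le K(|\E\nabla g|^2+M^2)$. Since $\Lambda\ge1/N$, the error term is covered by the claimed bound. For the main term, put $w_0=1$ and write
$$
\E|\nabla g|_\Lambda^2=|\E\nabla g|_\Lambda^2+\sum_{B\in\calB\cup\{0\}}w_B\Var\langle\nabla g,e_B\rangle .
$$
Apply Proposition \ref{prop:poincare} to each variance. The sum is at most
$$
\frac KN\sum_Bw_B\,\E|\nabla^2g\,e_B|_\Lambda^2+KN^{-4}M^2=\frac KN\E\Tr\big[(\Lambda\nabla^2g)^2\big]+KN^{-4}M^2 .
$$
This proves the first inequality. The second follows from $\Tr[(\Lambda A)^2]\le\|A\|^2\Tr\Lambda^2$ and \eqref{eq:Lambda}.
\end{proof}

\section{Approximation by one-matrix models}\label{sec:gibbs}

\subsection{Comparison of two potentials}

Two laws in our class are close as soon as the gradients of their potentials nearly agree in mean. Below, invariant functions are restricted to $\R^N$ and evaluated at $\xi$.

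\begin{prop}\label{prop:compare}
Let $\calV_0,\calV_1\in\calK_N(c,C)$, $g=\calV_1-\calV_0$ and $\eta=c/(2C)$. Write $\E_s$ and $\Var_s$ for mean and variance under $P_s=P_{\calV_0+sg}$. Assume $\sqrt N\,|\E_0\nabla g|_\Lambda\le A$. Then $P_0$ and $P_1$ are $(K,\eta)$-close, and
$$
\sup_{-\eta\le s\le1+\eta}\Var_s(Ng)\le K,\qquad|\E_1\xi-\E_0\xi|\le KN^{-1/2},
$$
where $K$ depends only on $c,C,A$.
\end{prop}

\begin{proof}
We have $\|\nabla^2g\|\le C$, so $\calV_0+sg\in\calK_N(c/2,2C)$ for $-\eta\le s\le1+\eta$. Put $a(s)=\sqrt N|\E_s\nabla g|_\Lambda$. Proposition \ref{prop:second} gives $\Var_s(Ng)\le K(1+a(s))^2$.

Let $F:\R^N\to\R^N$ be $1$-Lipschitz. Then $\frac{\rmd}{\rmd s}\E_sF=-\Cov_s(F,Ng)$. By \eqref{eq:BL}, $\Var_s\langle F,e\rangle\le K/N$ for every unit vector $e$. Hence
\begin{equation}\label{eq:drift}
\Big|\frac{\rmd}{\rmd s}\E_sF\Big|\le KN^{-1/2}(1+a(s)).
\end{equation}
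Taking $F=\nabla g/C$ gives $|a'|\le K(1+a)$ almost everywhere. By Gronwall's inequality $a$ is bounded, and so are the variances. Taking $F(\xi)=\xi$ in \eqref{eq:drift} bounds $\E_1\xi-\E_0\xi$.

Finally, $\psi(s)=\log\E_0e^{-sNg}$ satisfies $\psi(0)=0$ and $0\le\psi''(s)=\Var_s(Ng)\le K$. Therefore
$$
\log\E_0(\rmd P_1/\rmd P_0)^s=\psi(s)-s\psi(1)\le K
$$
for $s=1+\eta$ and for $s=-\eta$. These are the two bounds that define closeness.
\end{proof}

\subsection{Construction of the potential}

\begin{thm}[Gibbs approximation]\label{thm:gibbs}
For $\calV\in\calK_N(c,C)$ there is a smooth $W$ with $c/2\le W''\le2C$ such that $P_\calV$ and $\rho_W^N$ are $(K,c/(8C))$-close, where $K$ depends only on $C/c$.
\end{thm}

\begin{proof}
After a dilation we may assume $c=1$. Expectations refer to $P_\calV$. By Proposition \ref{prop:compare}, it is enough to find $W$ with $1/2\le W''\le2C$ and
\begin{equation}\label{eq:goal}
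\sqrt N\,\big|\E[\nabla\calV(\xi)-W'(\xi)]\big|_\Lambda\le K.
\end{equation}
We construct a piecewise linear $W'$. Mollifying it at scale $N^{-2}$ preserves both requirements.

Let $y$ be as in \eqref{eq:y}. Let $f$ be the piecewise linear function with $f(y_i)=\partial_i\calV(y)$, continued with slope $1$ outside $[y_1,y_N]$. Its slopes lie in $[1,C]$ by Lemma \ref{lem:gaps}(1). The vector $m=\E[\nabla\calV(\xi)-f(\xi)]$ satisfies
$$
|m|\le2C\,\E|\xi-y|\le KN^{-1/2+\eps}.
$$
For bounded $N$ this already gives \eqref{eq:goal} with $W'=f$. For large $N$ we correct $f$ so as to remove the coarse part of $m$.

Choose $l$ with $2^l\asymp N^{1/4}$. For a block $B$ of depth $l$, let $\tau_B$ be the tent function $i\mapsto{\rm dist}(i,\mathbb Z\setminus B)$, scaled to have average $1$ on $B$. Let $m_B$ be the average of $m$ on $B$, and put $v=\sum_Bm_B\tau_B$. Each $\tau_B$ is bounded by $K$ and has increments at most $K/|B|$. Hence
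$$
\Pi_lv=\Pi_lm,\qquad|v|\le K|m|,\qquad|v_{i+1}-v_i|\le KN^{-3/4}|m|.
$$
Let $h$ be piecewise linear with $h(y_i)=v_i$, and constant on each side of $[y_1,y_N]$. Since $y_{i+1}-y_i\ge1/(KN)$, its Lipschitz constant is at most $KN^{-1/4+\eps}$. So $W'=f+h$ has slopes in $[1/2,2C]$ for large $N$. By \eqref{eq:Lambda} and \eqref{eq:y}, the left side of \eqref{eq:goal} is at most
$$
\sqrt N\,|m-v|_\Lambda+\sqrt N\,\E|h(\xi)-h(y)|\le KN^{-1/32+\eps}+KN^{-1/4+2\eps}\le K. \qedhere
$$
\end{proof}

\subsection{Multi-matrix models}

\begin{cor}\label{cor:multi}
Let $(X_1,\dots,X_d)$ have density proportional to $e^{-N\calV}$ on $\HH_N^d$.
\begin{enumerate}[\rm (1)]
\setlength{\itemsep}{0pt}
\item Suppose that $\calV$ is $C^2$, invariant under simultaneous unitary conjugation, and $c\le\nabla^2\calV\le C$. Then the conclusion of Theorem \ref{thm:gibbs} holds for the law of $X_1$.
\item Suppose that $\calV=\Tr p$ for a fixed selfadjoint noncommutative polynomial $p$, and $\nabla^2\calV\ge c>0$ for all $N$. Then there are smooth $W_N$ with $c/4\le W_N''\le K$ such that the law of $X_1$ and $\rho_{W_N}^N$ are mutually contiguous.
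\end{enumerate}
\end{cor}

\begin{proof}
(1) By Section \ref{sec:lc}, the marginal potential lies in $\calK_N(c,C)$.

(2) By uniqueness, the minimizer $x^*$ of $\Tr p$ is a tuple of scalars, independent of $N$. Consider any invariant potential $\calV'$ with $\nabla^2\calV'\ge c/2$ and minimizer $x^*$. Integration by parts gives $\E\langle\nabla\calV',X-x^*\rangle=dN$, so $\E|X-x^*|^2\le2dN/c$. The scalar matrices $\E X_j$ are thus bounded. Apply concentration to $\langle v,X_jv\rangle$ for $v$ in a net of the unit sphere of $\C^N$. We get $R>\max_j\|x_j^*\|$, depending only on $c,d,p$, such that $\max_j\|X_j\|\le R$ with probability tending to one.

Take $\psi\in C_c^\infty(\R)$ with $\psi(x)=x$ for $|x|\le R+2$. Take a smooth $\phi$ that vanishes on $[-R,R]$, with $0\le\phi''\le1$ and with $\phi''=1$ for $|x|\ge R+1$. Set
$$
\calV'(X)=\Tr p(\psi(X_1),\dots,\psi(X_d))+M\sum_j\Tr\phi(X_j).
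$$
The first term has Hessian bounded by $K$. To see this, write $\psi$ as a Fourier integral and use Duhamel's formula, together with $|\Tr(uAu'B)|\le|A||B|$ for unitaries $u,u'$.

Let $E_j$ be the spectral projection of $X_j$ for $(-R-2,R+2)$. Split a direction $A$ as $A'+A''$, where $A_j'=E_jA_jE_j$. For small $s$ we have $\psi(X_j+sA_j')=\psi(X_j)+sA_j'$. So the Hessian of the first term is at least $c|A'|^2$ in the direction $A'$, and at least $\frac c2|A'|^2-K|A''|^2$ in the direction $A$. Moreover $\phi'[x,y]\ge1/(2R+3)$ when $|x|\ge R+2$, so the second term contributes at least $M|A''|^2/(2R+3)$. For a large constant $M$ we obtain $c/2\le\nabla^2\calV'\le K$.

The potentials $\calV$ and $\calV'$ agree on $\{\max_j\|X_j\|\le R\}$ and thus have the same minimizer. By the first paragraph, the total variation distance of their Gibbs measures tends to zero. Apply (1) to $\calV'$.
\end{proof}

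\section{Convolution formula for one-matrix models}\label{sec:conv}

Fix admissible $U,V$; constants may now depend on the potentials. Let $X\sim\rho_U^N$ and $Y\sim\rho_V^N$ be independent, and put $S=X+Y$ and $\mu=\mu_U\boxplus\mu_V$. The law of $S$ is $P_N:=\rho_U^N*\rho_V^N=P_{\calW_N}$, where
$$
e^{-N\calW_N(S)}=\int e^{-N\mathcal F(X,S)}\rmd X,\qquad\mathcal F(X,S)=\Tr U(X)+\Tr V(S-X).
$$
There are $c,C>0$ independent of $N$ with $c\le\nabla^2\mathcal F\le C$. Hence $\calW_N\in\calK_N(c,C)$.

\subsection{Regularity of the potential of a sum}

\begin{lem}\label{lem:smooth}
For each $k\ge2$ we have $\sup_S\|D^k\calW_N(S)\|\le K_k$.
\end{lem}

\begin{proof}
For fixed $S$, let $X_t(S)$ solve
$$
\rmd X_t=-\nabla_X\mathcal F(X_t,S)\,\rmd t+\sqrt{2/N}\,\rmd B_t,\qquad X_0=0,
$$
where $B$ is a Brownian motion in $\HH_N$. By uniform convexity, the law of $X_t(S)$ converges in Wasserstein distance to the conditional law of $X$ given $S$. Therefore
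$$
\nabla\calW_N(S)=\E[V'(S-X)\,|\,S]=\lim_{t\to\infty}\E\,V'(S-X_t(S)).
$$
The noise is additive, so $S\mapsto X_t(S)$ is smooth for each path of $B$. For unit directions $A_1,\dots,A_k$, the derivative $J_t=D^kX_t[A_1,\dots,A_k]$ solves
$$
\dot J_t=-\nabla_X^2\mathcal F(X_t,S)\,J_t+R_t,\qquad J_0=0.
$$
Here $R_t$ is a finite sum of derivatives of $\mathcal F$ of order at least two, evaluated on the $A_i$ and on derivatives of $X_t$ of order less than $k$. Since $\nabla_X^2\mathcal F\ge c$, we have $\sup_t|J_t|\le c^{-1}\sup_t|R_t|$. Induction on $k$ and \eqref{eq:DK} give $\|D^kX_t\|\le K_k$ for all $k\ge1$.

By the chain rule, the derivatives of positive order of $S\mapsto\E V'(S-X_t(S))$ are bounded uniformly in $t$ and $N$. These bounds pass to the pointwise limit through finite differences.
\end{proof}

The next two lemmas turn bounds on matrix derivatives into smoothness of a function of one variable.

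\begin{lem}\label{lem:divided}
Let $F:\HH_N\to\HH_N$ be smooth and equivariant, and let $x\in\R^N$ have distinct entries. For $1\le k<N$, the divided differences of order $k$ of the data $(x_i,F_i(x))$ are bounded by $(2k)^{k/2}\|D^kF(x)\|$.
\end{lem}

\begin{proof}
Take distinct indices $i_0,\dots,i_k$. Let $A$ be the adjacency matrix of the path through them, so that $|A|^2=2k$. For small $s$, the matrix $X_s=x+sA$ has simple spectrum. By equivariance, $F(X_s)=p_s(X_s)$ for a polynomial $p_s$ of degree less than $N$, which depends continuously on $s$.

The $(i_0,i_k)$ entry of $X_s^n$ is $s^k$ times the divided difference of the $n$th power at $x_{i_0},\dots,x_{i_k}$, plus $O(s^{k+1})$. Hence
$$
F(X_s)_{i_0i_k}=s^k\big(p_0[x_{i_0},\dots,x_{i_k}]+o(1)\big).
$$
Compare this with the Taylor expansion in $s$, and use $p_0(x_i)=F_i(x)$.
\end{proof}

\begin{lem}\label{lem:interp}
Let $N>n\ge2$, $x_1<\dots<x_N$ and $J=[x_1,x_N]$, with $1/M\le|J|\le M$. Suppose that the data $(x_i,v_i)$ have divided differences of orders $1,\dots,n$ bounded by $M$. Then there is $h$ on $J$ with $h(x_i)=v_i$ and $\|h^{(j)}\|_\infty\le K$ for $1\le j\le n$. With $\delta^2=\sum_i(x_{i+1}-x_i)^2$, it satisfies
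$$
\|h\|_{C^k(J)}\le KN^{\frac{k+1}{n+1}}\,\delta\,(|v|+\delta),\qquad0\le k<n.
$$
The constant $K$ depends only on $M$ and $n$.
\end{lem}

\begin{proof}
By Favard's theorem (see \cite{dB75}), there is an interpolant whose $n$th derivative is bounded in $L^\infty$ by $K_n$ times the largest divided difference of order $n$. For $1\le j<n$, Rolle's theorem gives a point of $J$ where $|h^{(j)}|\le j!M$. Descending induction on $j$ then bounds $\|h^{(j)}\|_\infty$. In particular,
$$
\|h\|_{L^1(J)}\le\sum_i(x_{i+1}-x_i)\big(|v_i|+K(x_{i+1}-x_i)\big)\le K\delta(|v|+\delta).
$$
Taylor approximation on an interval of length $r|J|$, where $0<r\le1$, gives
$$
\|h^{(j)}\|_\infty\le Kr^{-j-1}\big(\|h\|_{L^1(J)}+r^{n+1}\big),\qquad 0\le j<n.
$$
Take $r^{n+1}=1/N$, and note that $\delta^2\ge|J|^2/N$.
\end{proof}

\subsection{The potential of the free convolution}

\begin{lem}\label{lem:bias}
We have $|\E\int f\,\rmd(L_S-\mu)|\le KN^{-3/2}\|f\|_{C^8}$. For a fixed polynomial $f$, the left side is $O(N^{-3/2})$.
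\end{lem}

\begin{proof}
First take $f_z(x)=(z-x)^{-1}$ with $\delta=\Im z\in(0,1]$. Conditioning on the spectra of $X,Y$ and using (E), we may replace $L_S$ by $L_X\boxplus L_Y$ at a cost of $KN^{-3/2}\delta^{-7}$.

Let $a,b$ be free with laws $\mu_U,\mu_V$ under a trace $\tau$. Let $a+a'$ be the nondecreasing function of $a$ with law $L_X$, and define $b+b'$ likewise. Then $\|a'\|_2=d_2(L_X,\mu_U)$, so $\E\|a'\|_2^2\le KN^{-3/2}$ by (B). The same holds for $b'$. The resolvent identity gives
$$
\int f_z\,\rmd(L_X\boxplus L_Y-\mu)=\tau\big(f_z'(a+b)(a'+b')\big)+O\big(\delta^{-3}\|a'+b'\|_2^2\big).
$$
Differentiate (F) in $z$ and use the resolvent identity again. With $\omega=\omega(z)$,
$$
\tau\big(f_z'(a+b)a'\big)=\omega'(z)\,\tau\big(f_\omega'(a)a'\big)=\omega'(z)\Big\{\int f_\omega\,\rmd(L_X-\mu_U)+O\big((\Im\omega)^{-3}\|a'\|_2^2\big)\Big\}.
$$
We have $\Im\omega\ge\delta$, and $|\omega'(z)|\le\Im\omega/\delta$ by the Schwarz--Pick lemma. By Lemma \ref{lem:one}(1), the mean of the last display is $O(N^{-3/2}\delta^{-6})$. The term with $b'$ is treated in the same way. Thus
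$$
\Big|\E\int f_z\,\rmd(L_S-\mu)\Big|\le KN^{-3/2}\delta^{-7}.
$$

Let $f$ be supported in a fixed compact interval. It has an extension $\tilde f$, supported in a fixed compact subset of $\{|\Im z|\le1\}$, with $|\bar\partial\tilde f(z)|\le K\|f\|_{C^8}|\Im z|^7$. The Helffer--Sj\"ostrand formula then gives the claim. The general case follows by a cutoff. Indeed $\|S\|$ has bounded moments, and by (B) it exceeds a suitable constant with probability $O(N^{-10})$.
\end{proof}

\begin{prop}\label{prop:W}
There is an admissible $W$ with $\mu_W=\mu_U\boxplus\mu_V$.
\end{prop}

\begin{proof}
Let $y$ be as in \eqref{eq:y} for the potential $\calW_N$. By Lemma \ref{lem:gaps}(2), $y_i=\varphi_N(\gamma_i)$ for increasing, uniformly bi-Lipschitz maps $\varphi_N$. By \eqref{eq:y} and Lemma \ref{lem:bias}, $L_y\to\mu$. Hence $\varphi_N$ converges uniformly on $[-2,2]$ to an increasing bi-Lipschitz map that carries $\sigma$ to $\mu$. In particular, the support of $\mu$ is an interval $J$, and $y_1,y_N$ tend to its endpoints.

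Taking $h=1$ in \eqref{eq:SD} and using \eqref{eq:y} gives $\sum_i\partial_i\calW_N(y)=o(N)$. Lemma \ref{lem:gaps}(1) then yields
\begin{equation}\label{eq:boundedgrad}
\max_i|\partial_i\calW_N(y)|\le K.
\end{equation}
Fix $n\ge2$. By Lemmas \ref{lem:smooth}--\ref{lem:interp}, we can write $\nabla\calW_N(y)=f_N(y)$, where $f_N$ and its first $n$ derivatives are uniformly bounded. Extend $f_N$ to a fixed neighborhood of $J$ by Taylor polynomials. A subsequence converges in $C^{n-1}$ to some $f$, and $f'\ge c$ on $J$ by Lemma \ref{lem:gaps}(1).

Divide \eqref{eq:SD} by $N$ and pass to the limit using \eqref{eq:y}. We get
$$
\int fh\,\rmd\mu=\iint h[x,x']\,\mu(\rmd x)\mu(\rmd x'),\qquad h\in C_c^\infty(\R).
$$
This identity determines $f$ on $J$, independently of $n$. Thus $f\in C^\infty(J)$. Extend $f$ smoothly to $\R$ so that $f'\ge c/2$ and $f'$ is constant outside a compact set. A primitive $W$ of $f$ is admissible, and $\mu=\mu_W$ by Lemma \ref{lem:one}(2).
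\end{proof}

\subsection{Bounded relative entropy}

From now on, $W$ is any admissible potential with $\mu_W=\mu$. Put $Q_N=\rho_W^N$ and $g=\Tr W-\calW_N$. By \eqref{eq:DK} and Lemma \ref{lem:smooth}, $\|D^kg\|\le K_k$ for all $k\ge2$.

\begin{thm}\label{thm:bounded}
The measures $P_N$ and $Q_N$ are $(K,\eta)$-close, with $K,\eta$ independent of $N$. Moreover,
\begin{equation}\label{eq:extra}
\Var_{Q_N}(Ng)\le K,\qquad|\nabla g(\E_{Q_N}\xi)|\le KN^{-1/2}.
\end{equation}
\end{thm}

\begin{proof}
Expectations refer to $P_N$. Put $\bar\xi=\E\xi$ and $v=\nabla g(\bar\xi)$. By \eqref{eq:y} and Taylor's formula,
\begin{equation}\label{eq:taylor}
\E|\xi-\bar\xi|^2\le KN^{-1+2\eps},\qquad|\E\nabla g(\xi)-v|\le KN^{-1+2\eps}.
\end{equation}
All the assertions therefore follow from Proposition \ref{prop:compare} once we show that $|v|\le KN^{-1/2}$. We may assume that $N$ is large and $|v|\ge N^{-1/2}$. By \eqref{eq:boundedgrad}, $|v|\le K\sqrt N$.

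The entries of $\bar\xi$ are bounded and strictly increasing. By \eqref{eq:y}, $\bar\xi_N-\bar\xi_1\asymp1$ and $\sum_i(\bar\xi_{i+1}-\bar\xi_i)^2\le KN^{-1+2\eps}$. Apply Lemma \ref{lem:divided} to $\nabla g$, and then Lemma \ref{lem:interp} with $k=9$ and $n=399$. Extend the interpolant by Taylor polynomials and a cutoff. This gives a deterministic $h$, supported in a fixed compact interval, with
\begin{equation}\label{eq:h}
h(\bar\xi)=v,\qquad\|h\|_{C^9}\le KN^{-1/2+3\eps}|v|.
\end{equation}

We use this $h$ as the test function in \eqref{eq:SD}:
\begin{equation}\label{eq:test}
\E\langle\nabla g(\xi),h(\xi)\rangle=N\,\E\,\calD_W(L_S,h).
\end{equation}
Consider the right side, and let $\bar L=\E L_S$. By convexity of $d_2^2$, we have $\E\,d_2(L_S,\bar L)^2\le2N^{-1}\E|\xi-\bar\xi|^2$. So \eqref{eq:quad} shows that $\E\calD_W(L_S,h)$ differs from $\calD_W(\bar L,h)$ by at most $KN^{-2+2\eps}\|h\|_{C^3}$. Next replace $\bar L$ by $\mu$, one variable at a time, using Lemma \ref{lem:bias}. Since $\calD_W(\mu,h)=0$, the right side of \eqref{eq:test} is $O(N^{-1/2}\|h\|_{C^9})$.

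The left side of \eqref{eq:test} equals
$$
|v|^2+\langle v,\E h(\xi)-h(\bar\xi)\rangle+\langle\E\nabla g-v,\E h(\xi)\rangle+\E\langle\nabla g-\E\nabla g,\,h(\xi)-\E h(\xi)\rangle .
$$
By \eqref{eq:taylor}, each of the last three terms is $O(N^{-1/2+2\eps}\|h\|_{C^2})$. Together with \eqref{eq:h}, this gives
$$
|v|^2\le KN^{-1/2+2\eps}\|h\|_{C^9}\le KN^{-1+5\eps}|v|.
$$
Since $5\eps<1/2$, we conclude that $|v|\le KN^{-1/2}$.
\end{proof}

\subsection{The likelihood ratio}

Let $Z^N=(Z_k^N)_{k\ge1}$ be the statistics \eqref{eq:Z} formed with $\mu=\mu_W$. Under $Q_N$ they converge in law to $\calN_I$.

\begin{lem}\label{lem:CLT}
Under $P_N$, $Z^N$ converges in law to $\calN_\Gamma$, where $\Gamma$ is given by \eqref{eq:Gamma}.
\end{lem}

\begin{proof}
By (D) and (G), $S$ has a second order limit. By Lemma \ref{lem:bias}, $\E Z_k^N\to0$. So $Z^N$ converges to a centered Gaussian sequence, and it remains to find the covariance.

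For $z=m+\zeta+r^2/\zeta$ and $z'=m+\zeta'+r^2/\zeta'$ we have
$$
\log(z-x)=\log\zeta-\sum_{k\ge1}\frac{\chi_k(x)}{k}\Big(\frac r\zeta\Big)^k,\qquad
\sum_{k\ge1}\frac1k\Big(\frac{r^2}{\zeta\zeta'}\Big)^k=\log\frac{\zeta-\zeta'}{z-z'}.
$$
Consider an ensemble with a second order limit and limit law $\nu$, whose statistics \eqref{eq:Z} have limiting covariance $\Gamma'$. The two identities show that its series in (G) is
$$
\mathcal R(w,w')=\log\Delta_\nu(w,w')+\sum_{j,k\ge1}\frac{\Gamma'_{jk}-\delta_{jk}}{\sqrt{jk}}\Big(\frac{r_\nu}{\zeta_\nu(w)}\Big)^j\Big(\frac{r_\nu}{\zeta_\nu(w')}\Big)^k .
$$
For $X$ and for $Y$ we have $\Gamma'=I$. Additivity of $\mathcal R$ now gives \eqref{eq:Gamma}.
\end{proof}

The next theorem shows that these statistics asymptotically carry all the information that distinguishes $P_N$ from $Q_N$.

\begin{thm}[Limit of the likelihood ratio]\label{thm:limit}
The measures $\calN_\Gamma$ and $\calN_I$ are equivalent. Under $Q_N$,
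$$
\Big(\frac{\rmd P_N}{\rmd Q_N},Z^N\Big)\ \text{converges in law to}\ \Big(\frac{\rmd\calN_\Gamma}{\rmd\calN_I}(Z),Z\Big),\qquad Z\sim\calN_I .
$$
Moreover $\dTV(P_N,Q_N)\to\dTV(\calN_\Gamma,\calN_I)$ and $H(P_N|Q_N)\to\frac12\Tr(\Gamma-I-\log\Gamma)$.
\end{thm}

\begin{proof}
We work under $Q_N$. The function $\Phi_N=\log(\rmd P_N/\rmd Q_N)$ equals $Ng$ up to a constant, and its mean is $-H(Q_N|P_N)$. By Theorem \ref{thm:bounded} it is bounded in $L^2$.

\underline{\bf Step 1: reduction to finitely many block sums.}
Put $\bar\xi=\E\xi$, $u=\sqrt N(\xi-\bar\xi)$, $b=\sqrt N\nabla g(\bar\xi)$ and $A=\nabla^2g(\bar\xi)$. Then $\|A\|\le K$, and $|b|\le K$ by \eqref{eq:extra}. Taylor's formula gives
$$
\Phi_N={\rm const}+\langle b,u\rangle+\tfrac12\langle u,Au\rangle+O(N|\xi-\bar\xi|^3).
$$
By (B), the remainder tends to zero in $L^2$.

Fix $l$ and write $\Pi=\Pi_l$ and $A'=A-\Pi A\Pi$. Replacing $u$ by $\Pi u$ changes the quadratic polynomial by $\langle(1-\Pi)b,u\rangle+\frac12\langle u,A'u\rangle$. By Proposition \ref{prop:second}, the variance of this change is at most
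$$
K\big\{|(1-\Pi)b|_\Lambda^2+\Tr[(\Lambda A')^2]+N^{-1}\big\}\le K(2^{-l/4}+N^{-1}).
$$
Here we used \eqref{eq:Lambda} and
$$
\Tr[(\Lambda A')^2]\le2\Tr[\Lambda(1-\Pi)A\Lambda A]\le2\|A\|^2\big(\Tr\Lambda^2(1-\Pi)\big)^{1/2}(\Tr\Lambda^2)^{1/2}.
$$
Thus, up to an $L^2$ error $K2^{-l/8}+o(1)$, $\Phi_N$ is a polynomial of degree at most two in the $2^l$ variables $\langle\xi-\bar\xi,\mathbf 1_B\rangle$, where $B$ has depth $l$. For fixed $l$, its coefficients are bounded in $N$.

\underline{\bf Step 2: from block sums to traces.}
Let $B$ be the $j$th block of depth $l$ from the left. Let $J$ be the interval between the quantiles $(j-1)2^{-l}$ and $j2^{-l}$ of $\mu$. For a polynomial $p$, concentration and (B) give
$$
\|\langle\xi-\bar\xi,\mathbf 1_B-p'(\bar\xi)\rangle\|_{L^4}\le KN^{-1/2}|\mathbf 1_B-p'(\bar\xi)|\longrightarrow K\|\mathbf 1_J-p'\|_{L^2(\mu)} .
$$
The limit can be made arbitrarily small by the choice of $p$. By Taylor's formula and (B),
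$$
\Tr p(\xi)-\E\Tr p(\xi)-\langle\xi-\bar\xi,p'(\bar\xi)\rangle\to0\quad\text{in }L^4.
$$
Consequently, for every $\delta>0$ there are $n$ and polynomials $\Theta_N$ of degree at most two, with bounded coefficients, such that
\begin{equation}\label{eq:sufficient}
\limsup_{N\to\infty}\|\Phi_N-\Theta_N(Z_1^N,\dots,Z_n^N)\|_{L^2}\le\delta .
\end{equation}

\underline{\bf Step 3: identification of the limit.}
The pairs $(\Phi_N,Z^N)$ are tight. Let $(\Phi,Z)$ be a subsequential limit. Along a further subsequence, $\Theta_N$ converges to a polynomial $\Theta$. Then \eqref{eq:sufficient} and Fatou's lemma give $\|\Phi-\Theta(Z)\|_{L^2}\le\delta$. Since $\delta$ is arbitrary, $\Phi$ is almost surely a function of $Z$.

By Theorem \ref{thm:bounded}, $e^{\Phi_N}$ is bounded in $L^{1+\eta}$. For bounded continuous $F$, Lemma \ref{lem:CLT} therefore gives
$$
\E[e^\Phi F(Z)]=\lim\E_{P_N}F(Z^N)=\int F\,\rmd\calN_\Gamma .
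$$
Hence $e^\Phi=(\rmd\calN_\Gamma/\rmd\calN_I)(Z)$, and this density is positive. This proves equivalence and identifies every subsequential limit.

By uniform integrability, $\E[\Phi_Ne^{\Phi_N}]\to H(\calN_\Gamma|\calN_I)$ and $\frac12\E|e^{\Phi_N}-1|\to\dTV(\calN_\Gamma,\calN_I)$. By the Feldman--H\'ajek theorem, $\Gamma$ is invertible on $\ell^2$ and $\Gamma-I$ is Hilbert--Schmidt. Diagonalizing $\Gamma$ gives the stated value of the entropy.
\end{proof}

\begin{cor}\label{cor:positive}
If $\dTV(P_N,Q_N)\to0$ or $H(P_N|Q_N)\to0$, then $\mu_U$ or $\mu_V$ is an affine image of a semicircle or Marchenko--Pastur law.
\end{cor}

\begin{proof}
Either hypothesis forces $\Gamma=I$. Put $\zeta_0=1/w$, and let $\zeta_1,\zeta_2,\zeta_3$ be the functions \eqref{eq:zeta} of $\mu_U,\mu_V,\mu$. Then \eqref{eq:Gamma} says that
$$
\prod_{i=1,2}\big(\zeta_i(w)-\zeta_i(w')\big)=\prod_{i=0,3}\big(\zeta_i(w)-\zeta_i(w')\big).
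$$
Let $\kappa_i$ be the cross-ratio of the values of $\zeta_i$ at four points. Both $\kappa_i$ and $1-\kappa_i$ are quotients of products of differences. So $\kappa_1\kappa_2=\kappa_0\kappa_3$ and $(1-\kappa_1)(1-\kappa_2)=(1-\kappa_0)(1-\kappa_3)$. It follows that $(\kappa_1-\kappa_0)(\kappa_2-\kappa_0)=0$.

By analyticity one factor vanishes identically, say the first. Then $\zeta_1$ is a M\"obius function of $1/w$, and its normalization gives $\zeta_1=1/w-a$ for some real $a$. Hence
$$
G_{\mu_U}^{\langle-1\rangle}(w)=\frac1w+m_{\mu_U}-a+\frac{r_{\mu_U}^2w}{1-aw}.
$$
This is a semicircle law if $a=0$, and an affine image of a Marchenko--Pastur law otherwise.
\end{proof}

\section{Generalized Meixner-type free gamma distributions}\label{sec:meixner}

\subsection{The convolution semigroup at finite size}

Fix $\theta>0$ and $\lambda\ge1$, and drop them from the notation. By \cite{SU25}, the measure $\mu_t$ is determined by
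\begin{equation}\label{eq:R}
wG_{\mu_t}^{\langle-1\rangle}(w)-1=t\,\frac{1+\theta(1-\lambda)w-\sqrt{(1+\theta(1-\lambda)w)^2-4\theta w}}{2\theta}.
\end{equation}
Put $\alpha_t^\pm=t+\theta(\lambda+1)\pm2\sqrt{\theta\lambda(\theta+t)}$. For $\lambda<1+t/\theta$, the density of $\mu_t$ is a positive smooth function times $\sqrt{(x-\alpha_t^-)(\alpha_t^+-x)}$, with $\alpha_t^->0$. In this range $\mu_t$ is the equilibrium measure on $(0,\infty)$ of
$$
V_t(x)=\begin{cases}
\big(2+\frac t\theta\big)\log x+\frac{t^2}{\theta x},&\lambda=1,\\[1mm]
\big(1-\frac{t}{\theta(\lambda-1)}\big)\log x+\big(1+\frac{t\lambda}{\theta(\lambda-1)}\big)\log(x+t(\lambda-1)),&\lambda>1.
\end{cases}
$$
Let $\rho_t^N$ be the law proportional to $e^{-N\Tr V_t}$ on positive definite matrices. We impose the condition
\begin{equation}\label{eq:convex}
V_t''(\alpha_t^+)>0.
\end{equation}
It forces $\lambda<1+t/\theta$. Since $x^2V_t''(x)$ is decreasing, it also gives $V_t''>0$ near the whole support. It holds for large $t$, because $tV_t''(\alpha_t^+)\to1/(\theta\lambda)$. For $\lambda=1$ it reads $\alpha_t^+<2t^2/(2\theta+t)$, which is equivalent to $t>(6+4\sqrt3)\theta$.

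\begin{thm}\label{thm:meixner}
Suppose that $s$ and $t$ both satisfy \eqref{eq:convex}, and let $q=\theta/(\theta+s+t)$. Then $\rho_s^N*\rho_t^N$ and $\rho_{s+t}^N$ are mutually contiguous. Under $\rho_{s+t}^N$,
$$
\log\frac{\rmd(\rho_s^N*\rho_t^N)}{\rmd\rho_{s+t}^N}\ \text{converges in law to}\ \frac12\sum_{k\ge1}\Big(\frac{q^k}{1+q^k}Z_k^2-\log(1+q^k)\Big),
$$
where the $Z_k$ are independent standard normal variables. The total variation distance tends to $\dTV(\calN_\Gamma,\calN_I)\in(0,1)$, where $\Gamma={\rm diag}(1+q^k)_{k\ge1}$.
\end{thm}

\begin{proof}
For $u=s,t$, choose an admissible $\tilde V_u$ that equals $V_u$ near the support of $\mu_u$. By Lemma \ref{lem:one}(2), its equilibrium measure is $\mu_u$. By \eqref{eq:semigroup} and Proposition \ref{prop:W}, $\mu_{s+t}=\mu_W$ for an admissible $W$. Both $\calD_W(\mu_{s+t},\cdot)$ and $\calD_{V_{s+t}}(\mu_{s+t},\cdot)$ vanish, so $W'=V_{s+t}'$ on the support. Hence $s+t$ also satisfies \eqref{eq:convex}, and we choose $\tilde V_{s+t}$ in the same way. Theorems \ref{thm:bounded} and \ref{thm:limit} apply to these three admissible potentials.

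To compute $\Gamma$, define $\zeta=1/w+O(1)$ by $1/w=(\zeta+\theta)(\zeta+\theta\lambda)/\zeta$. The right side of \eqref{eq:R} then equals $t/(\zeta+\theta)$. So, for every $u$,
$$
G_{\mu_u}^{\langle-1\rangle}(w)=u+\theta(\lambda+1)+\zeta+\frac{\theta\lambda(\theta+u)}{\zeta}.
$$
Thus $r_{\mu_u}^2=\theta\lambda(\theta+u)$, and $\zeta_{\mu_u}=\zeta$ is the same for $u=s,t,s+t$. All three functions $\Delta$ equal $(1-\theta^2\lambda/(\zeta\zeta'))^{-1}$, where $\zeta'=\zeta(w')$. The right side of \eqref{eq:Gamma} is therefore
$$
-\log\Big(1-\frac{\theta^2\lambda}{\zeta\zeta'}\Big)=\sum_{k\ge1}\frac{q^k}{k}\Big(\frac{r_{\mu_{s+t}}^2}{\zeta\zeta'}\Big)^k .
$$
This gives $\Gamma={\rm diag}(1+q^k)$ and proves the theorem for the modified potentials.

It remains to remove the modification. For $\lambda=1$, the map $X\mapsto X^{-1}$ turns $\rho_u^N$ into a Laguerre ensemble. For $\lambda>1$, the map $X\mapsto X(X+u(\lambda-1))^{-1}$ turns it into a Jacobi ensemble. In both cases the exponents of the weight are positive multiples of $N$, and the extreme eigenvalues converge to the ends of the limiting support; see for instance \cite[Section 2]{BG13}. By (B), the same holds for $\rho^N_{\tilde V_u}$. The two laws agree when the spectrum is conditioned to lie in a small neighborhood of the support. Hence $\dTV(\rho_u^N,\rho_{\tilde V_u}^N)\to0$, and the same follows for the two convolutions.

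This transfers contiguity and the limit of the total variation distance. It also shows that the ratio of each original density to its modified version tends to $1$ in probability. By contiguity this holds under $\rho_{s+t}^N$, which transfers the limit of the likelihood ratio.
\end{proof}

\subsection{Final remark}

The computation of $\Gamma$ above does not use \eqref{eq:convex}. It is natural to expect that Theorem \ref{thm:meixner} holds whenever $\lambda<1+\min(s,t)/\theta$, but we have not proved this. Our argument needs convexity on the space of matrices, both for the comparison of gaps in Lemma \ref{lem:gaps} and for the regularity in Lemma \ref{lem:smooth}.

\end{document}
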